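# Step Sizes That Find Local Minimizers Under General Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which deterministic step size sequences guarantee that stochastic gradient descent converges almost surely to a local minimizer, when the noise is an exciting martingale difference sequence with a $p$-th moment, $p\in(1,2]$. No monotonicity or regularity of the steps is assumed. The answer consists of $\sum\alpha_n^p<\infty$ and the divergence of a second explicit series. For $p<2$ the second condition depends on the order of the steps: the harmonic sequence fails for every $p<2$, while one permutation of it succeeds for every $p$. We then show that no moment threshold is intrinsic to the problem. For every superlinear moment condition, one schedule produces a second-order stationary limit point on all $C^2$ objectives with Lipschitz gradient and quadratic growth, whereas a first moment alone is never enough. Our main tool is a Lyapunov function with two moving scales. It also gives a necessary and sufficient condition for heavy-tailed martingale series to have no atoms.

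## 1 Introduction

The Stochastic Approximation (SA) algorithm looks for a fixed point of a map $T:\mathbb R^d\to\mathbb R^d$ through the recursion

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(T(x_n)+\varepsilon_{n+1}\big)=x_n+\alpha_n\big(h(x_n)+\varepsilon_{n+1}\big),\tag{1}$$

where $h(x)=T(x)-x$ and $x_0$ is deterministic. Stochastic gradient descent (SGD) is the case $h=-\nabla f$.

Nguyen, Nguyen, Nguyen and Maguluri [8] asked which step sizes one should use when the noise has only a $p$-th moment. For contractions, $p\in(1,2)$ and $\alpha_n=\alpha(n+K)^{-\xi}$, they found the sharp range $\xi\in(1/p,1]$. Their sequel [9] proves convergence for all $p>1$ and all non-increasing steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^p<\infty$.

In non-convex problems, convergence is only half of what is wanted, because the limit should not be a saddle point or a local maximizer. For light-tailed noise that excites every direction, this second half comes at no extra cost [10, 12]. We study the full problem for heavy tails. Write $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$.

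**Assumption 1 (MDS).** *The noise is adapted to $\{\mathcal F_n\}$, and $\mathbb E_n\varepsilon_{n+1}=0$ for all $n$.*

**Assumption 2 ($p$-th moment).** *There are $a,b\ge0$ with $\mathbb E_n\|\varepsilon_{n+1}\|^p\le a+b\|x_n\|^p$ for all $n$.*

**Assumption 3 (Excitation).** *For each $R$ there is $\nu_R>0$ such that $\mathbb E_n|\langle\varepsilon_{n+1},e\rangle|\ge\nu_R$ on $\{\|x_n\|\le R\}$, for all $n$ and all unit vectors $e$.*

The first two assumptions form the multiplicative noise model of [8]. The third is Pemantle's condition [10].

**Question:** Under Assumptions 1–3, which step size sequences guarantee almost sure convergence of SGD to a local minimizer? How weak can the moment condition be before no sequence does?

**Contributions:** We answer both questions.

- Theorem 2.1 characterizes the successful sequences among all positive, vanishing, non-summable ones. It therefore covers step decay, cyclical schedules and restarts. For $p<2$ the characterization is not invariant under reordering, so no Robbins–Monro-type conditions on sums $\sum F(\alpha_n)$ can express it.
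- Theorem 2.2 shows that any superlinear moment suffices for a suitably designed schedule, and that a first moment does not. It needs neither a modulus of continuity for the Hessian nor any structure of the critical set.
- Theorem 2.3 identifies the weights for which no exciting martingale series with bounded conditional $p$-th moments can have an atom.

**Related works:** Avoidance of unstable equilibria goes back to Pemantle [10], Brandière and Duflo [3] and Benaïm [2]; see [7] for SGD. Raimond and Tarrès [12] identify gaps in [3] and prove general results under a moment of order greater than two. Qiu et al. [11] replace excitation by pathwise conditions on the oracle. To our knowledge, the published avoidance theorems for general exciting martingale noise all require at least two moments. Heavy-tailed metastability theory [15] concerns the different problem of leaving stable points.

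We use three earlier ideas. The reduction to a coordinate transverse to the center-stable manifold comes from [10, 3, 2]. The link between traps and atoms of martingale series appears in [3], and the absence of atoms under a second moment is classical [1, 6]. Occasional large steps were proposed as a way of leaving saddles by Daneshmand et al. [4], for bounded stochastic gradients and a Lipschitz Hessian.

## 2 Almost Sure Convergence to Local Minimizers

### 2.1 Main Results

A *schedule* is a deterministic sequence with $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. An *objective* is a function $f\in C^2(\mathbb R^d)$ with Lipschitz gradient and $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2>0$. It is *Morse* if it is $C^3$ and its Hessian is invertible at every critical point.

A schedule is **$p$-reliable** if SGD converges a.s. to a local minimizer for every dimension, every Morse objective, every $x_0$ and every noise satisfying Assumptions 1–3.

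Throughout, $p\in(1,2]$ and $q=p/(p-1)$. For a positive sequence $w\in\ell^p$, define

$$\mathcal K_p(w)=\sum_{n\ge0}w_n^p\,\frac{\big(\sum_{k\ge n}w_k^2\big)^{q/2}}{\big(\sum_{k\ge n}w_k^p\big)^{q}}.\tag{2}$$

For $\lambda>0$, define the discounted steps

$$w_n^\lambda=\frac{\alpha_n}{\Gamma_{n+1}},\qquad \Gamma_n=\prod_{k<n}(1+\lambda\alpha_k).$$

They are summable, because $\lambda w_n^\lambda=\Gamma_n^{-1}-\Gamma_{n+1}^{-1}$.

**Theorem 2.1.** *A schedule is $p$-reliable if and only if*

$$\text{(i)}\ \ \sum_n\alpha_n^p<\infty\qquad\text{and}\qquad\text{(ii)}\ \ \mathcal K_p(w^\lambda)=\infty\ \text{ for every }\lambda>0.$$

*Moreover, suppose (i), (ii) and Assumptions 1–3 hold, and let $T$ be any $C^2$ map. Then a.s. the iterates (1) do not converge to any fixed point at which $Dh$ has an eigenvalue with positive real part.*

The criterion is easy to evaluate in the following cases (Appendix D).

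**Corollary 2.1.**

1. *A schedule satisfying (i) is $p$-reliable if $\limsup_n\alpha_n^p/\sum_{k\ge n}\alpha_k^p>0$.*
2. *Given any infinite set of indices, a schedule satisfying (i) can be made $p$-reliable by enlarging steps in that set only.*
3. *The non-increasing schedule that holds the value $2^{-j!}$ for $2^{j!}$ steps, $j=1,2,\dots$, is $p$-reliable for every $p$. So is the sequence $1,\frac12,\frac13,\dots$ after its terms $2^{-j}$ and $3^{-j^2}$ are interchanged for every $j\ge1$.*
4. *In contrast, $\alpha_n=\alpha(n+K)^{-\xi}$ with $\alpha,K>0$ and $\xi\in(0,1]$ is $p$-reliable exactly when $1/p<\xi\le2-2/p$.*

Thus no power law is reliable for $p\le3/2$, but other schedules are. With a free choice of schedule, the boundary is uniform integrability.

**Theorem 2.2.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing with $\Psi(t)/t\to\infty$. There is a schedule, depending only on $\Psi$, with the following property. Let $f$ be any objective, and let the noise satisfy Assumptions 1 and 3 and, for some constant $a$,*

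$$\mathbb E_n\Psi\Big(\frac{\|\varepsilon_{n+1}\|}{1+\|x_n\|}\Big)\le a\quad\text{for all }n.\tag{3}$$

*Then a.s. the SGD iterates are bounded, $\nabla f(x_n)\to0$, and some limit point has a positive semidefinite Hessian. If all critical points are non-degenerate, $x_n$ converges a.s. to a local minimizer. For $\Psi(t)=t$, no schedule has this property.*

Theorem 2.2 is proved in Appendix E. The series (2) comes from the following result on weighted sums.

**Theorem 2.3 (Atoms of martingale series).** *Let $w\in\ell^p$ be positive. Consider all real martingale difference sequences for which there are constants $a,\nu>0$ with $\mathbb E_n|\varepsilon_{n+1}|^p\le a$ and $\mathbb E_n|\varepsilon_{n+1}|\ge\nu$. The sum $\sum_nw_n\varepsilon_{n+1}$ has an atomless law for all of them if and only if $\mathcal K_p(w)=\infty$.*

**Remark 2.1.** *By Dini's theorem on tails of convergent series, $\mathcal K_2(w)=\infty$ for every $w$. For $p=2$, Theorem 2.1 thus reduces to the Robbins–Monro conditions, and Theorem 2.3 to the classical result in [1, 6]. All our necessity statements concern guarantees over the whole noise class. The noise that defeats a schedule violating (ii) has a conditional law depending on the past, and we do not claim that (ii) is needed for i.i.d. additive noise.*

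### 2.2 Proof of Sufficiency in Theorems 2.1 and 2.3

Necessity is proved in Appendix C. The letters $c,C$ denote positive constants that may change from line to line.

**Convergence to the Critical Set.** Let $\chi(t)=\min\{t^2,t\}$ and $Z_{n+1}=\|\varepsilon_{n+1}\|/(1+\|x_n\|)$. The next lemma is a routine application of the Robbins–Siegmund theorem (Appendix A).

**Lemma 2.4.** *Let $f$ be an objective and let Assumption 1 hold. Suppose the schedule satisfies $\sum\alpha_n^2<\infty$, and $\mathbb E_n\chi(\alpha_nZ_{n+1})\le e_n$ for a summable deterministic sequence $e_n$. Then a.s. the SGD iterates are bounded, $\sum\alpha_n\|\nabla f(x_n)\|^2<\infty$, $x_{n+1}-x_n\to0$ and $\nabla f(x_n)\to0$. If the critical points are isolated, $x_n$ converges to one of them.*

Since $\chi(t)\le t^p$, the lemma applies under (i) and Assumption 2. It therefore suffices to prove the last assertion of Theorem 2.1. We derive it from the following statement.

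**Lemma 2.5.** *Let $w\in\ell^p$ be positive with $\mathcal K_p(w)=\infty$. Let $\tau\ge N$ be a stopping time, and let $Y_n,\zeta_n$ be adapted and $\mathbb R^m$-valued. Suppose that for $n\ge N$ we have $Y_{n+1}=Y_n+w_n\zeta_{n+1}$ on $\{\tau>n+1\}$, and that on $\{\tau>n\}$,*

$$\mathbb E_n\|\zeta_{n+1}\|^p\le A,\qquad \mathbb E_n\|\zeta_{n+1}\|\ge\nu,\qquad \langle Y_n,\mathbb E_n\zeta_{n+1}\rangle\ge-\delta_n\|Y_n\|.\tag{4}$$

*Here $A,\nu>0$ and $\delta_n\ge0$ are deterministic, with $\sum\delta_n^q<\infty$. Then $\mathbb P(\tau=\infty,\ Y_n\to0)=0$.*

Taking $Y_n=\sum_{k<n}w_k\varepsilon_{k+1}-y$, $\tau=\infty$ and $\delta_n=0$ gives sufficiency in Theorem 2.3. The next four steps prove the lemma.

**Two Scales.** Put

$$S_n=\Big(\sum_{k\ge n}w_k^p\Big)^{1/p},\qquad \beta_n=\frac{w_n^p}{S_n^p}\in(0,1),\qquad \rho_n=\frac1{S_n}\Big(\sum_{k\ge n}w_k^2\Big)^{1/2}\in[\beta_n^{1/p},1].$$

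Since $p+q=pq$, we have $\mathcal K_p(w)=\sum\beta_n\rho_n^q$. Also,

$$S_{n+1}=(1-\beta_n)^{1/p}S_n,\qquad \rho_n^2=\beta_n^{2/p}+(1-\beta_n)^{2/p}\rho_{n+1}^2.\tag{5}$$

We need the following two-sided consequence:

$$\beta_n\rho_n^q-q\rho_n^{q-2}\beta_n^{2/p}\ \le\ \rho_{n+1}^q-\rho_n^q\ \le\ C\beta_n\rho_n^q.\tag{6}$$

For the left inequality, convexity of $t^{q/2}$ and $q/p\ge1$ give

$$\rho_n^q\le(1-\beta_n)\rho_{n+1}^q+\tfrac q2\rho_n^{q-2}\beta_n^{2/p},$$

and we multiply by $1+\beta_n$. For the right inequality, use $\rho_{n+1}\le(1-\beta_n)^{-1/p}\rho_n$ when $\beta_n\le1/2$. When $\beta_n>1/2$, use $\beta_n\rho_n^q\ge\beta_n^q\ge2^{-q}$ and $\rho_{n+1}\le1$.

**Lyapunov Function.** The following family is constructed in Appendix B.

**Lemma 2.6.** *There are radially non-increasing $C^1$ functions $W_\sigma$ on $\mathbb R^m$, $\sigma\in(0,\frac12]$, with $c\le(1+\|u\|)W_\sigma(u)\le C$ and the following properties. Write $\kappa(u)=\min\{1,\max\{\|u\|,\sigma\}\}$. Then*

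$$\|\nabla W_\sigma(u)\|\le C\kappa(u)^{q-1}W_\sigma(u),\qquad \|u\|\,\|\nabla W_\sigma(u)\|\ge c\big(\kappa(u)^q-\sigma^q\big)W_\sigma(u),\tag{7}$$

$$W_\sigma(u+v)\le \langle\nabla W_\sigma(u),v\rangle+W_\sigma(u)\Big[1+C\kappa(u)^q\|v\|^p-c\,\sigma^{q-2}\min\{\|v\|^2,1\}\Big],\tag{8}$$

$$W_{\sigma'}(u)\le\big(1+q(\sigma'^q-\sigma^q)_+\big)W_\sigma(u).\tag{9}$$

*The constants do not depend on $\sigma,\sigma',u,v$.*

Let $u_n=\theta Y_n/S_n$ and $\sigma_n=\eta\rho_n$. The parameters $\theta,\eta\in(0,\frac12]$ are chosen in the next step, where no constant depends on them.

**One-step Drift.** Fix $n\ge N$ and work on $\{\tau>n\}$. Abbreviate $\beta=\beta_n$, $\sigma=\sigma_n$ and $\kappa=\kappa(u_n)$, and set

$$u'=(1+\beta/2)u_n,\qquad v=(1+\beta/2)\,\theta\beta^{1/p}\zeta_{n+1}.$$

On $\{\tau>n+1\}$, (5) gives $u_{n+1}=(1-\beta)^{-1/p}(u_n+\theta\beta^{1/p}\zeta_{n+1})$. Since $(1-\beta)^{-1/p}\ge1+\beta/2$, radial monotonicity yields $W_\sigma(u_{n+1})\le W_\sigma(u'+v)$ there.

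Integrating the second bound of (7) along the segment from $u_n$ to $u'$ gives

$$W_\sigma(u')\le W_\sigma(u_n)\exp\big(-c_1\beta(\kappa^q-\sigma^q)\big).$$

We now apply (8) at $u'$, where $\kappa(u')\le2\kappa$, and bound its three terms involving $v$.

- *Bias.* The vector $\nabla W_\sigma(u')$ is a non-positive multiple of $Y_n$. By (4), (7) and Young's inequality,
$$\frac{\langle\nabla W_\sigma(u'),\mathbb E_nv\rangle}{W_\sigma(u')}\le C\kappa^{q-1}\theta\beta^{1/p}\delta_n\le C(\theta^p\beta\kappa^q+\delta_n^q).$$
- *Tails.* We have $\mathbb E_n\|v\|^p\le C\theta^p\beta$.
- *Excitation.* Hölder's inequality and (4) give $\mathbb P(\|\zeta_{n+1}\|\ge\nu/2\,|\,\mathcal F_n)\ge c$. Hence $\mathbb E_n\min\{\|v\|^2,1\}\ge c\theta^2\beta^{2/p}$.

Together these give

$$\frac{\mathbb E_nW_\sigma(u'+v)}{W_\sigma(u_n)}\le\exp\Big((C_1\theta^p-c_1)\beta\kappa^q+c_1\beta\sigma^q+C\delta_n^q-c_2\theta^2\sigma^{q-2}\beta^{2/p}\Big).$$

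Fix $\theta$ with $C_1\theta^p\le c_1$, which lets us drop the only random term in the exponent. Let $V_n=W_{\sigma_n}(u_n)\mathbf 1_{\{\tau>n\}}$. Passing from $\sigma_n$ to $\sigma_{n+1}$ by (9) and the right side of (6), we obtain

$$\mathbb E_nV_{n+1}\le e^{-\ell_n}V_n,\qquad \ell_n=c_2\theta^2\eta^{q-2}\rho_n^{q-2}\beta_n^{2/p}-C_2\eta^q\beta_n\rho_n^q-C\delta_n^q.$$

An individual $\ell_n$ may be negative. However, the left side of (6) telescopes to

$$q\sum_{n=N}^{M-1}\rho_n^{q-2}\beta_n^{2/p}\ \ge\ \sum_{n=N}^{M-1}\beta_n\rho_n^q-1.$$

Fix $\eta$ with $C_2\eta^2<c_2\theta^2/q$. Since $\mathcal K_p(w)=\infty$, the sums $\sum_{n=N}^{M-1}\ell_n$ tend to infinity. Consequently

$$\mathbb E\Big[\frac{\mathbf 1_{\{\tau>M\}}}{1+\|u_M\|}\Big]\le C\,\mathbb EV_M\longrightarrow0.\tag{10}$$

**No Return to the Origin.** We claim that on $\{\tau>M\}$,

$$\mathbb P(\tau=\infty,\ Y_n\to0\mid\mathcal F_M)\le\frac{C}{1+\|u_M\|}.\tag{11}$$

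We may assume $y:=\|Y_M\|>S_M$. Take a radially non-increasing $C^2$ function $\psi\ge0$ with $\psi(0)=1$ and $\psi(u)=0$ for $\|u\|\ge1$. It satisfies $\psi(u+v)\le\psi(u)+\langle\nabla\psi(u),v\rangle+C\|v\|^p$.

Put $\psi_n=\psi(Y_n/y)\mathbf 1_{\{\tau>n\}}$ for $n\ge M$. Then $\psi_M=0$, and (4) gives

$$\mathbb E_n\psi_{n+1}\le\psi_n+C\big(w_n\delta_n/y+w_n^p/y^p\big).$$

Summing and using Hölder's inequality, we get $\mathbb E_M\psi_n\le CS_M/y$. On the event in (11) we have $\psi_n\to1$, so Fatou's lemma proves (11). Together, (10) and (11) prove Lemma 2.5.

**Reduction to Lemma 2.5.** Let $h(x^\star)=0$ and $J=Dh(x^\star)$. Split $\mathbb R^d=E^u\oplus E^{cs}$ according to the eigenvalues of $J$ with positive and non-positive real part, with projections $\Pi_u,\Pi_{cs}$. Suppose $E^u\ne\{0\}$. Give $E^u$ an inner product for which $\langle y,Jy\rangle\ge2\lambda\|y\|^2$ with some $\lambda>0$.

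Because $h$ is $C^2$, the center-stable manifold theorem [14] provides a $C^2$ map $G$ from a neighborhood of $0$ in $E^{cs}$ to $E^u$, with $G(0)=0$ and $DG(0)=0$, such that $h$ is tangent to $x^\star+\operatorname{graph}G$ near $x^\star$. Define

$$\varphi(x)=\Pi_u(x-x^\star)-G\big(\Pi_{cs}(x-x^\star)\big).$$

The $C^1$ map $D\varphi\cdot h$ vanishes on the manifold and has derivative $\Pi_uJ$ at $x^\star$. The point $x-\varphi(x)$ lies on the manifold. Therefore $D\varphi(x)h(x)=J\varphi(x)+o(\|\varphi(x)\|)$ as $x\to x^\star$. On an open ball $U$ of small radius $r$ around $x^\star$, this gives

$$\langle\varphi(x),\,D\varphi(x)h(x)-\lambda\varphi(x)\rangle\ge0.\tag{12}$$

Fix $N$ and let $\tau=\inf\{n\ge N:x_n\notin U\}$. On $\{\tau>n\}$, put $\Delta=x_{n+1}-x_n$ and

$$R_{n+1}=\big(\varphi(x_{n+1})-\varphi(x_n)-D\varphi(x_n)\Delta\big)\mathbf 1_{\{x_{n+1}\in U\}},$$

$$Y_n=\frac{\varphi(x_n)}{\Gamma_n},\qquad \zeta_{n+1}=D\varphi(x_n)\big(h(x_n)+\varepsilon_{n+1}\big)-\lambda\varphi(x_n)+\frac{R_{n+1}}{\alpha_n}.$$

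Then $Y_{n+1}=Y_n+w_n^\lambda\zeta_{n+1}$ on $\{\tau>n+1\}$. Taylor's theorem gives $\|R_{n+1}\|\le C\min\{r\|\Delta\|,\|\Delta\|^p\}$. We check the three conditions in (4).

- The first follows from Assumption 2 and $\|R_{n+1}\|\le Cr\|\Delta\|$.
- The second follows for small $r$ from Assumption 3, since $\mathbb E_n\|\zeta_{n+1}-\Pi_u\varepsilon_{n+1}\|\le Cr$.
- The third follows from Assumption 1 and (12), with $\delta_n=C\alpha_n^{p-1}$. Here $\sum\delta_n^q=C\sum\alpha_n^p<\infty$ by (i).

On $\{\tau=\infty\}$ we have $Y_n\to0$, because $\Gamma_n\to\infty$. By (ii) and Lemma 2.5, $\mathbb P(\tau=\infty)=0$ for every $N$. So a.s. the iterates do not remain in $U$ from some time on. Countably many such balls cover the set of all unstable fixed points, which completes the proof. □

**Remark 2.2.** *The exponent $q$ has a simple interpretation. Unbiased noise with a bounded $p$-th moment can push with a small force $d$, provided it compensates by a jump of size about $|d|^{1-q}$ with probability $|d|^q$. The series $\mathcal K_p$ measures the total risk of such a jump when this force is used to cancel the excitation. Its numerator records how much has to be cancelled, and its denominator how much the remaining steps can cancel.*

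## Appendix

### A Proof of Lemma 2.4

Add a constant so that $f\ge1$, and let $V=\sqrt f$. Then $V\asymp1+\|x\|$, $\|\nabla V\|\le C$ and $\|\nabla^2V\|\le C/V$. Using the Hessian bound when $\|v\|\le(1+\|x\|)/2$ and the gradient bound otherwise,

$$V(x+v)\le V(x)+\langle\nabla V(x),v\rangle+CV(x)\,\chi\Big(\frac{\|v\|}{1+\|x\|}\Big).$$

Since $\chi(s+t)\le4\chi(s)+4\chi(t)$, it follows that

$$\mathbb E_nV(x_{n+1})\le\big(1+C\alpha_n^2+Ce_n\big)V(x_n)-\frac{\alpha_n\|\nabla f(x_n)\|^2}{2V(x_n)}.$$

By the Robbins–Siegmund theorem [13], $V(x_n)$ converges and the subtracted terms are summable, almost surely. So the iterates are bounded and $\sum\alpha_n\|\nabla f(x_n)\|^2<\infty$.

Boundedness gives $\sum\mathbb E_n\chi(\|\alpha_n\varepsilon_{n+1}\|)<\infty$. A martingale difference series with this property converges a.s., by the conditional three-series theorem [5]. Thus $\sum\alpha_n\varepsilon_{n+1}$ converges, and $x_{n+1}-x_n\to0$.

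Suppose $\|\nabla f(x_n)\|\ge2\gamma>0$ for infinitely many $n$. By boundedness and convergence of the noise series, there is $t>0$ such that, for each large such $n$, we have $\|\nabla f(x_k)\|\ge\gamma$ whenever $k\ge n$ and $\sum_{i=n}^{k-1}\alpha_i\le t$. Every tail of $\sum\alpha_k\|\nabla f(x_k)\|^2$ is then at least $\gamma^2t$, a contradiction.

Finally, a bounded sequence with vanishing increments has a connected limit set. If the critical points are isolated, this set is a single point. □

### B Construction of the Lyapunov Function (Lemma 2.6)

Define

$$\Phi_\sigma(u)=\begin{cases}\frac q2\sigma^{q-2}\|u\|^2-(\frac q2-1)\sigma^q,&\|u\|\le\sigma,\\ \|u\|^q,&\|u\|\ge\sigma.\end{cases}$$

Then $\Phi_\sigma\ge-1$ and $\nabla\Phi_\sigma(u)=q\max\{\|u\|,\sigma\}^{q-2}u$. The function $\Phi_\sigma-\frac q2\sigma^{q-2}\|\cdot\|^2$ is convex, because its radial derivative is non-negative and non-decreasing.

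Fix a $C^2$ function $F:[-1,\infty)\to(0,\infty)$ with $F'<0$, such that $F(t)=2^{q+1}-t$ for $t\le2^q$ and $F(t)=t^{-1/q}$ for large $t$. Set $W_\sigma=F\circ\Phi_\sigma$.

For $\|u\|\le2$ we have $W_\sigma=2^{q+1}-\Phi_\sigma$. For $\|u\|\ge1/2$ the function does not depend on $\sigma$ and has nonzero gradient, and for large $\|u\|$ it equals $1/\|u\|$. These facts give $W_\sigma\asymp(1+\|u\|)^{-1}$ and (7).

For (8), let $\mathcal R=W_\sigma(u+v)-W_\sigma(u)-\langle\nabla W_\sigma(u),v\rangle$. There are three cases, and $W_\sigma(u)\asymp1$ in the first two.

*Case 1: $\|u\|\le1$ and $\|u+v\|\le2$.* Strong convexity of $\Phi_\sigma$ gives $\mathcal R\le-\sigma^{q-2}\|v\|^2$.

*Case 2: $\|u\|\le1$ and $\|u+v\|>2$.* Here $W_\sigma(u+v)\le2^q\le W_\sigma(u)-3$. Using $t\le1+t^p$ and $(q-1)p=q$,

$$\mathcal R\le-3+q\kappa(u)^{q-1}\|v\|\le-2+q^p\kappa(u)^q\|v\|^p.$$

*Case 3: $\|u\|>1$.* Now $\kappa(u)=1$ and $\sigma^{q-2}\min\{\|v\|^2,1\}\le\|v\|^p$, so it suffices to show $\mathcal R\le C\|v\|^p/\|u\|$. If $\|v\|\le\|u\|/2$, Taylor's theorem gives $\mathcal R\le C\|u\|^{-3}\|v\|^2$. Otherwise $\mathcal R\le C+C\|u\|^{-2}\|v\|\le C(\|v\|/\|u\|)^p$. Both bounds are sufficient.

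For (9), note that $\partial_\sigma\Phi_\sigma(u)=0$ for $\|u\|\ge\sigma$, while for $\|u\|<\sigma$,

$$\partial_\sigma\Phi_\sigma(u)=\tfrac q2(q-2)\sigma^{q-3}(\|u\|^2-\sigma^2)\in\big[-(\tfrac q2-1)q\sigma^{q-1},\,0\big].$$

Hence $\Phi_{\sigma'}\ge\Phi_\sigma-q(\sigma'^q-\sigma^q)_+$. The two functions differ only on $\|u\|\le1/2$, where $W_\sigma=2^{q+1}-\Phi_\sigma\ge1$. This proves (9). □

### C Necessity in Theorems 2.1 and 2.3

**Condition (i).** This is essentially the example of [8, Theorem 2.2]. Suppose $\sum\alpha_n^p=\infty$, and take $f(x)=x^2/2$. Let the noises be independent. Let $\varepsilon_{n+1}$ be a random sign plus an independent variable that equals $\pm1/\alpha_n$ with probability $\min\{1,\alpha_n^p\}/2$ each, and $0$ otherwise.

Assumptions 1–3 hold. By Borel–Cantelli, $|\alpha_n\varepsilon_{n+1}|\ge1/2$ infinitely often, so $x_n$ does not converge.

**A Gaussian Bridge.** Suppose $\mathcal K_p(w)<\infty$, and use the notation of (5). Since $\beta_n^q\le\beta_n\rho_n^q$, we have $\beta_n\to0$, and hence $\sup\beta_n<1$. Let $g_n$ be i.i.d. standard normal variables. For a small $\epsilon>0$, define

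$$u_0=0,\qquad u_{n+1}=(1-\beta_n)^{1/q}u_n+\epsilon\Big(\frac{\beta_n}{1-\beta_n}\Big)^{1/p}g_{n+1}.$$

Put $d_n=\beta_n^{1/q}u_n$ and $D=\sum_n|d_n|^q$. By (5),

$$S_{n+1}u_{n+1}=S_nu_n+w_n(\epsilon g_{n+1}-d_n).\tag{13}$$

We first bound $\mathbb ED$. Let $v_n=\epsilon^{-2}\mathbb Eu_n^2$, $X_n=v_n+\rho_n^2$ and $\gamma_n=2\beta_n/q$. None of these depends on $\epsilon$. Again by (5),

$$X_{n+1}=(1-\beta_n)^{2/q}v_n+(1-\beta_n)^{-2/p}\rho_n^2\le(1-\gamma_n)X_n+C\gamma_n\rho_n^2.$$

Convexity gives $X_{n+1}^{q/2}\le(1-\gamma_n)X_n^{q/2}+C\gamma_n\rho_n^q$. Summing shows $\sum\beta_nX_n^{q/2}<\infty$. Since $u_n$ is centered Gaussian,

$$\mathbb ED\le C\epsilon^q.$$

Next, $\mathbb E_nu_k=(S_k/S_n)^{p/q}u_n$ for $k\ge n$. By Jensen's inequality,

$$\mathbb E_nD\ge|u_n|^q\sum_{k\ge n}\frac{w_k^p}{S_n^p}=|u_n|^q.$$

Doob's inequality for the martingale $\mathbb E_nD$ now yields

$$\mathbb P\big(\sup_n|u_n|>L\big)\le C\epsilon^qL^{-q}.\tag{14}$$

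**The Noise.** Let $U_n$ be i.i.d. uniform on $(0,1)$ and independent of the $g_n$. Put $\pi_n=\min\{1,|d_n|^q\}$, $B_{n+1}=\mathbf 1_{\{U_{n+1}\le\pi_n\}}$ and

$$\varepsilon_{n+1}=\epsilon g_{n+1}+d_n\Big(\frac{B_{n+1}}{\pi_n}-1\Big),$$

where the second term is $0$ if $d_n=0$. That term is conditionally centered, and it vanishes when $|d_n|\ge1$. Otherwise its conditional $p$-th moment is at most $|d_n|^p(\pi_n^{1-p}+1)\le2$. Also $\mathbb E_n|\varepsilon_{n+1}|\ge\epsilon\,\mathbb E|g_1|$. So Assumptions 1–3 hold with $b=0$.

Let $\Omega_0$ be the event that all $B_n$ vanish. Then $\mathbb P(\Omega_0)\ge1-\mathbb ED\ge1-C\epsilon^q$. By (13) and (14), almost surely on $\Omega_0$,

$$\sum_{k<n}w_k\varepsilon_{k+1}=S_nu_n\to0.$$

The series thus has an atom at $0$. This completes the proof of Theorem 2.3.

**Condition (ii).** Suppose $\mathcal K_p(w^\lambda)<\infty$, and use the noise above with $w=w^\lambda$. Let $f$ be a double-well Morse objective on $\mathbb R$ equal to $-\lambda x^2/2$ on $[-1,1]$, and let $x_0=0$. On $\Omega_0$, up to and including the first exit from $[-1,1]$,

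$$x_n=\Gamma_n\sum_{k<n}w_k\varepsilon_{k+1}=\Gamma_nS_nu_n.$$

For $k\ge n$ we have $\Gamma_nw_k\le\alpha_k$, and $\sum_{k\ge n}\Gamma_nw_k=1/\lambda$. Hence

$$(\Gamma_nS_n)^p\le\lambda^{-1}\sup_{k\ge n}\alpha_k^{p-1}\to0.$$

By (14), with probability at least $1-C\epsilon^q$ the iterates never leave $[-1,1]$ and converge to the strict local maximizer $0$. □

### D Proof of Corollary 2.1

1. For every $\lambda$ and $k\ge n$, we have $w_k^\lambda/w_n^\lambda\le\alpha_k/\alpha_n$. So $\limsup\beta_n>0$, and $\mathcal K_p(w^\lambda)\ge\sum\beta_n^q=\infty$.

2. Let $t_n=\sum_{k\ge n}\alpha_k^p$. Choose $n_j$ in the given set with $t_{n_{j+1}}\le t_{n_j}/2$, and replace $\alpha_{n_j}$ by $t_{n_j}^{1/p}$. The new tail sum at $n_j$ is at most $3t_{n_j}$, so part 1 applies.

3. Both sequences are schedules satisfying (i). For the first, the sum of $p$-th powers after stage $j$ is $\sum_{i>j}2^{-i!(p-1)}=o(2^{-j!p})$. For the second, the sum of $p$-th powers from the term $2^{-j}$ onward is at most $2\cdot2^{-jp}+C3^{-j^2(p-1)}$. Part 1 applies in both cases.

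4. Fix $\lambda$ and $s\in\{p,2\}$. Since $w=w^\lambda$ is decreasing,
$$\sum_{k\ge n}(w_k/w_n)^s\le\sum_{k\ge n}w_k/w_n=\frac{1+\lambda\alpha_n}{\lambda\alpha_n}.$$
Conversely, $w_k/w_n\ge c$ for $n\le k\le n+1/\alpha_n$. So these sums are of order $1/\alpha_n$, and the $n$-th term of (2) is of order $\alpha_n^{q/2}$. Thus (i) and (ii) read $\xi p>1$ and $\xi q/2\le1$. □

### E Proof of Theorem 2.2

**The Schedule.** Define

$$\omega(\gamma)=\sup_{t\ge0}\frac{\min\{\gamma t^2,t\}}{1+\Psi(t)}.$$

This function is bounded and non-decreasing, and it tends to $0$ as $\gamma\to0$. By (3),

$$\mathbb E_n\chi(\gamma Z_{n+1})\le(1+a)\gamma\,\omega(\gamma).\tag{15}$$

Choose integers $m_j$ so large that $\gamma_j=j/m_j$ satisfies $\gamma_j\le e^{-j}$ and $\omega(e^j\gamma_j)\le e^{-2j}$. Stage $j\ge1$ consists of one step of size $j^{-2}$, whose index we call $N_j$, followed by $m_j$ steps of size $\gamma_j$.

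This is a schedule with $\sum\alpha_n^2<\infty$ and $\sum\alpha_n\omega(\alpha_n)<\infty$, so Lemma 2.4 applies. For $R,\lambda>0$, put

$$\mathcal S=\{x:\|x\|\le R,\ \lambda_{\min}(\nabla^2f(x))\le-\lambda\}.$$

Let $\Omega_1$ be the event that $\|x_n\|\le R$ for all $n$ and $x_n\in\mathcal S$ for all large $n$. The limit set is compact, so it suffices to show $\mathbb P(\Omega_1)=0$ for each $R$ and $\lambda$.

**Noise During the Small Steps.** For $k\le m_j$, let

$$M_{j,k}=\sum_{i=1}^k\gamma_j\varepsilon_{N_j+i+1}\mathbf 1_{\{\|x_{N_j+i}\|\le R\}}.$$

The convex function $H(v)=\sqrt{1+\|v\|^2}-1$ has bounded gradient and Hessian. Its first-order remainder at an increment $v$ is therefore at most $C\chi(\|v\|)$. By (15),

$$\mathbb EH(e^jM_{j,m_j})\le Cm_je^j\gamma_j\,\omega(e^j\gamma_j)\le Cje^{-j}.$$

Doob's inequality and Borel–Cantelli give, almost surely,

$$\max_k\|M_{j,k}\|\le e^{-j}\quad\text{for all large }j.\tag{16}$$

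**Noise During the Large Step.** Let $\nu=\nu_R$. By (3), choose $L\ge\nu$ such that $\mathbb E_n[\|\varepsilon_{n+1}\|\mathbf 1_{\{\|\varepsilon_{n+1}\|>L\}}]\le\nu/8$ on $\{\|x_n\|\le R\}$. For a unit vector $e$, let

$$A_\pm(e)=\{v:\|v\|\le L,\ \pm\langle v,e\rangle>\nu/8\}.$$

Assumptions 1 and 3 give $\mathbb E_n\langle\varepsilon_{n+1},e\rangle_\pm\ge\nu/2$ on that event. By continuity, this holds for all $e$ simultaneously under a regular conditional law. Splitting the expectation according to $A_\pm(e)$ yields

$$\mathbb P(\varepsilon_{n+1}\in A_\pm(e)\mid\mathcal F_n)\ge\frac{\nu}{4L}.\tag{17}$$

For $v\in A_+(e)$ and $v'\in A_-(e)$, we have $\langle v-v',e\rangle\ge\nu/4\ge c_0\|v-v'\|$, where $c_0=\nu/(8L)$.

**Separation of Gradient Trajectories.** Fix $x\in\mathcal S$. Let $J=-\nabla^2f(x)$, and let $e$ be a unit eigenvector for its largest eigenvalue. Put $s=\lambda/(4d)$. Some interval $(\mu-s,\mu+s)\subset[\lambda/2,\lambda]$ contains no eigenvalue of $J$. Let $P$ be the orthogonal projection onto the eigenspaces with eigenvalue at least $\mu+s$, and let $Q=I-P$.

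By uniform continuity of the Hessian on compact sets, there is $r>0$, independent of $x\in\mathcal S$, such that $\|\nabla^2f(y)-\nabla^2f(x)\|\le c_0^2s/3$ on the ball $B(x,r)$.

Consider the solutions of $\dot z=-\nabla f(z)$ started at $x+j^{-2}(h(x)+v)$ and $x+j^{-2}(h(x)+v')$, with $v\in A_+(e)$ and $v'\in A_-(e)$. While both remain in $B(x,r)$, their difference satisfies $\dot\Delta=(J+E(t))\Delta$ with $\|E(t)\|\le c_0^2s/3$. The quantity $\Lambda=\|P\Delta\|^2-\frac12c_0^2\|Q\Delta\|^2$ then obeys

$$\dot\Lambda\ge2\mu\Lambda+\big(c_0^2s-3\|E\|\big)\|\Delta\|^2\ge2\mu\Lambda,\qquad \Lambda(0)\ge\tfrac12c_0^2\|\Delta(0)\|^2\ge cj^{-4}.$$

So $\|\Delta(t)\|^2\ge cj^{-4}e^{\lambda t}$. Put $t_j=(6/\lambda)\log j$. For large $j$, uniformly in $x,v,v'$, the two solutions cannot both remain in $B(x,r)$ up to time $t_j$. Hence either every $v\in A_+(e)$ or every $v'\in A_-(e)$ leads to an exit by that time.

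Let $E_j$ be the event that $x_{N_j}\in\mathcal S$ and the gradient flow started at $x_{N_j+1}$ is outside $B(x_{N_j},r)$ at some time in $[0,t_j]$. By (17), for large $j$,

$$\mathbb P(E_j\mid\mathcal F_{N_j})\ge\frac\nu{4L}\,\mathbf 1_{\{x_{N_j}\in\mathcal S\}}.$$

By the strong law for bounded martingale differences, the indices $j$ for which $E_j$ occurs have positive lower density, a.s. on $\Omega_1$.

**Conclusion.** Work on $\Omega_1$ with $j$ large, so that $t_j\le j$. By (16) and Grönwall's inequality, the iterates $x_{N_j+1+k}$ with $k\gamma_j\le t_j$ stay within $e^{Ct_j}(e^{-j}+\gamma_j)=o(1)$ of that flow at times $k\gamma_j$. Also $x_{N_j+1}-x_{N_j}\to0$.

If $E_j$ occurs, some such $k$ therefore satisfies $\|x_{N_j+1+k}-x_{N_j+1}\|\ge r/2$. Using (16) again,

$$\sum_{i=1}^k\gamma_j\|\nabla f(x_{N_j+i})\|\ge r/4.$$

By Cauchy–Schwarz, stage $j$ contributes at least $r^2/(16t_j)=c/\log j$ to $\sum\alpha_n\|\nabla f(x_n)\|^2$. Over a set of positive lower density these contributions have infinite sum, which contradicts Lemma 2.4. Thus $\mathbb P(\Omega_1)=0$.

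If the critical points are non-degenerate, they are isolated. Then $x_n$ converges by Lemma 2.4, and its limit has a positive definite Hessian.

**Failure for $\Psi(t)=t$.** Take any schedule, $f(x)=x^2/2$ and $x_0=0$. Let

$$\varepsilon_{n+1}=g_{n+1}-1+2^{n+2}B_{n+1},$$

where the $g_n$ are standard normal, $B_{n+1}$ is Bernoulli with mean $2^{-n-2}$, and all are independent. Assumptions 1 and 3 hold, and $\mathbb E_n|\varepsilon_{n+1}|\le3$.

With probability at least $1/2$, all $B_n$ vanish. Conditionally on this event, $x_n$ is Gaussian with mean tending to $-1$. Hence $\mathbb P(x_n\le-1/2)\ge1/4$ for all large $n$, and $\nabla f(x_n)=x_n$ does not converge to $0$ almost surely. □
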